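# How Flexible Is a Flexible Comparison Function? Approximation Limits for Paired Comparison Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Under linear stochastic transitivity (LST), item $i$ beats item $j$ with probability $F(\mu_i-\mu_j)$. Oliveira, Ailon and Davidov proposed to learn $F$ by modelling $F^{-1}$ as a polynomial of degree $D$. We ask how large $D$ must be to approximate every LST matrix on $I$ items to a small error $\epsilon$, when the merits may also be chosen afresh.

For root mean square error and $I\ge2\epsilon^{-2/3}$, the answer is $\epsilon^{-5/3}$, up to a factor $O(\log(1/\epsilon))$. For maximum error and $I\ge2/\epsilon$, it is $\epsilon^{-2}\log(\epsilon I)$, up to constants. The constant in the method's sensitivity bounds must be exponential in these quantities.

Part of the obstruction applies to every comparison function. In the same root mean square regime, and up to the same logarithm, integer ratings require $\epsilon^{-2/3}$ bits. We also show that, for $I\ge60(D+1)$, the best $D$-dimensional linear family of quantile functions has worst-case error of order $1/D$. Splines attain this order and polynomials do not. Finally, in a single round robin, the smallest degree that permits nearly minimax estimation over all LST matrices is $I^{5/6}$ up to logarithms, if computation is disregarded.

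**Keywords:** linear stochastic transitivity, statistical ranking, model misspecification, polynomial approximation, lower bounds

## 1. Introduction

Rating systems for games, sports and consumer choice summarize each of $I$ items by one number, and convert differences of these numbers into winning probabilities. Writing $p_{ij}$ for the probability that $i$ beats $j$, the underlying model is

$$p_{ij}=F(\mu_i-\mu_j),\tag{1}$$

where $\mu_1,\dots,\mu_I$ are the merits and $F$ is the comparison function. Matrices $\boldsymbol P=[p_{ij}]$ of this form are called LST matrices. The Thurstone and Bradley–Terry models fix $F$ to be the normal and the logistic distribution function, respectively.

Oliveira, Ailon and Davidov (2018), henceforth OAD, estimate $F$ from the data. Their procedure, PolyRank, searches a family $\mathcal F(D,U,L)$ of $L$-Lipschitz comparison functions whose inverse is, on $[0,1/2]$, a polynomial of degree $D$ with coefficients bounded by $U$. It turns an initial estimate $\hat{\boldsymbol P}$ into a fitted matrix $\boldsymbol P^*$. Suppose the true $F$ is $L$-Lipschitz and its inverse is a power series with coefficients bounded by $U$. Their Theorem 6 then reads, in root mean square norm,

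$$\|\boldsymbol P^*-\boldsymbol P\|_2\le(1+4LU)\|\hat{\boldsymbol P}-\boldsymbol P\|_2+LU\,2^{-D}.\tag{2}$$

Their Theorem 5 gives a lower bound of order $8^{-D}$ for approximating $F$ with too small a degree. Their Theorem 9 gives the risk $\log^2I/I$ in a round robin when $F\in\mathcal F(D,U,L)$. The family is meant to stand in for all comparison functions, so it is natural to ask how much of this extends to all of (1).

Other methods for learning the comparison function have since been proposed by Sánchez Catalina and Cantwell (2025) and by Yamasaki (2026), who fits a monotone piecewise linear function. The closest approximation result that we know of is due to Shah et al. (2017, Proposition 1). They show that some strongly stochastically transitive matrices lie at a constant distance from every LST matrix. We know of no earlier approximation rate that holds uniformly over the LST class itself.

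Exact representations have a longer history. A step function $F$ leads to nested semiorders with constant thresholds (Cozzens and Roberts, 1982; Doignon, 1987), and Pirlot (1990) studies the smallest integer representation of one semiorder. Exponentially large numbers occur in finite difference measurement (Fishburn et al., 1988) and in the weights of threshold gates (Håstad, 1994). For threshold gates, Servedio (2007) showed that approximate representations can be far smaller than exact ones. Our question is in the same spirit. It differs from classical approximation of the function $F^{-1}$, because an approximating model is free to move the merits.

**Our Contribution.** We determine the degree, the product $LU$, the conditioning and the number of digits needed to approximate all LST matrices, for small errors and sufficiently many items. The bounds match up to one logarithm in every $\mathcal L_r$ norm with $r<\infty$, and up to constants in the maximum norm. In particular, over all LST matrices the geometric decay $2^{-D}$ in (2) becomes $D^{-3/5}$, up to a logarithm.

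The lower bounds come from an explicit tournament. The upper bounds come from a rounding procedure that fixes a small random set of anchor items and thereby controls all other comparisons. We also find the best rate available to any linear family of quantile functions, and derive the consequences for estimation.

## 2. Formulation

**Matrices and Norms.** A *comparison function* is a nondecreasing $F:\mathbb R\to[0,1]$ with $F(x)+F(-x)=1$. It is *regular* if it is a continuous distribution function whose quantile function $F^{-1}$ is continuous on $(0,1)$. In that case $F^{-1}$ is strictly increasing, and $F^{-1}(F(x))=x$ whenever $0<F(x)<1$.

We write $F(\Delta\boldsymbol\mu)$ for the matrix (1), and $\mathrm{LST}_I$ for the set of all such $I\times I$ matrices. Errors are measured by

$$\|\boldsymbol A\|_r=\Big(\frac1{I^2}\sum_{i,j}|a_{ij}|^r\Big)^{1/r}\quad(1\le r<\infty),\qquad\|\boldsymbol A\|_\infty=\max_{i,j}|a_{ij}|.$$

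**Approximating Families.** We consider three families of matrices $G(\Delta\boldsymbol\nu)$.

**M$_1$** *(Polynomial Models): In $\mathcal P(D,K)$, the function $G$ is regular and $G^{-1}(p)=\sum_{j=0}^D\beta_jp^j$ on $(0,1/2]$. Moreover, $G$ is $L$-Lipschitz and $\sup_j|\beta_j|\le U$ for some $L,U$ with $LU\le K$.*

We allow $K=\infty$, which removes the Lipschitz and coefficient constraints, and $D=\infty$, which permits power series. Rescaling the merits leaves $LU$ unchanged, so the scale normalization used by OAD plays no role.

**M$_2$** *(Well-Conditioned Models): In $\mathcal B(\kappa)$, the function $G$ is regular and $L$-Lipschitz, and $G^{-1}$ is $L'$-Lipschitz, with $LL'\le\kappa$.*

**M$_3$** *(Integer Ratings): In $\mathcal Z(B)$, the merits are integers in $[0,2^B]$ and $G$ is any comparison function.*

The merits in M$_1$ and M$_2$ are unrestricted. Since $\sum_jj2^{1-j}=4$, we have $\mathcal P(D,K)\subset\mathcal B(4K)$. This is the origin of the factor $4LU$ in (2).

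Our results are expressed through

$$\lambda_r=\epsilon^{-r/(r+1)}\quad(r<\infty),\qquad\lambda_\infty=\epsilon^{-1}\log(\epsilon I).\tag{3}$$

Throughout, $\epsilon_0>0$ is a sufficiently small absolute constant, and $r/(r+1)$ is read as $1$ when $r=\infty$.

**A$_1$** *(Size Assumption): $0<\epsilon\le\epsilon_0$ and $I\ge2\epsilon^{-r/(r+1)}$.*

The letters $c$ and $C$ denote positive constants that depend at most on $r$ and may change from line to line. Proofs are in the appendix.

## 3. Approximation Analysis

### 3.1. Lower Bounds

A single matrix is hard for all three families.

**Theorem 1** *Let $1\le r\le\infty$ and assume A$_1$. There is a $\boldsymbol P\in\mathrm{LST}_I$, with entries in $[0.1,0.9]$, such that every $\boldsymbol P'$ with $\|\boldsymbol P'-\boldsymbol P\|_r\le\epsilon$ satisfies the following.*

*(i) If $\boldsymbol P'\in\mathcal Z(B)$, then $B\ge c\lambda_r$.*

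*(ii) If $\boldsymbol P'\in\mathcal B(\kappa)$, then $\log\kappa\ge c\lambda_r$.*

*(iii) If $\boldsymbol P'\in\mathcal P(D,K)$, then $\min\{D,\log K\}\ge c\lambda_r/\epsilon$.*

By (iii), neither tuning parameter can compensate for the other. The bound on $D$ holds with unrestricted coefficients, and the bound on $K$ holds with infinite degree.

**Remark 1** Every LST matrix is a limit of matrices generated by continuous, strictly increasing distribution functions. To see this, interpolate the finitely many values of $F$ that are used, and mix in a small multiple of the logistic function. Applying Theorem 1 at accuracy $2\epsilon$ shows that it remains true, with other constants, when the true $F$ is required to be of this kind.

### 3.2. Matching Upper Bounds

Put $\bar\lambda_r=\lambda_r\log(1/\epsilon)$ for $r<\infty$, and $\bar\lambda_\infty=\lambda_\infty$.

**Theorem 2** *Let $1\le r\le\infty$ and $0<\epsilon\le\epsilon_0$. If $r=\infty$, assume also that $I\ge2/\epsilon$. For every $\boldsymbol P\in\mathrm{LST}_I$ there is a $\boldsymbol P'\in\mathcal Z(B)\cap\mathcal B(\kappa)\cap\mathcal P(D,K)$ with $\|\boldsymbol P'-\boldsymbol P\|_r\le\epsilon$, where*

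$$B,\ \log\kappa\le C\bar\lambda_r,\qquad D,\ \log K\le C\bar\lambda_r/\epsilon.$$

Nothing is assumed about the smoothness of $F$ or the spacing of the merits. For $r<\infty$ the bounds do not depend on $I$. Table 1 displays the three norms considered by OAD.

| Norm | $B$ and $\log\kappa$ | $D$ and $\log(LU)$ | Gap between the bounds |
|---|---|---|---|
| $\mathcal L_1$ | $\epsilon^{-1/2}$ | $\epsilon^{-3/2}$ | $O(\log(1/\epsilon))$ |
| $\mathcal L_2$ | $\epsilon^{-2/3}$ | $\epsilon^{-5/3}$ | $O(\log(1/\epsilon))$ |
| $\mathcal L_\infty$ | $\epsilon^{-1}\log(\epsilon I)$ | $\epsilon^{-2}\log(\epsilon I)$ | $O(1)$ |

Table 1: The worst-case cost of accuracy $\epsilon$ under A$_1$.

Solving for $\epsilon$ gives the approximation rate of the polynomial family.

**Corollary 3** *Let $r<\infty$ and $\alpha=(r+1)/(2r+1)$. If $\Lambda=\min\{D,\log K\}$ is finite and sufficiently large, then*

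$$c\Lambda^{-\alpha}\le\sup_I\ \sup_{\boldsymbol P\in\mathrm{LST}_I}\ \inf_{\boldsymbol P'\in\mathcal P(D,K)}\|\boldsymbol P'-\boldsymbol P\|_r\le C\Big(\frac{\log\Lambda}{\Lambda}\Big)^{\alpha}.\tag{4}$$

The exponent is $2/3$ in $\mathcal L_1$ and $3/5$ in $\mathcal L_2$. The maximum norm behaves differently. For any finite $\Lambda$, Theorem 1 shows that the worst-case error is at least $\epsilon_0$ once $I$ is large enough.

### 3.3. Other Bases

OAD suggest replacing polynomials by splines or by linear combinations of known quantile functions. The next result determines how much any such change can gain.

Let $V$ be a linear space of real functions on $[1/2,1)$. Write $\mathcal M(V)$ for the matrices $G(\Delta\boldsymbol\nu)$ in which $G$ is regular and the restriction of $G^{-1}$ belongs to $V$.

**Theorem 4** *If $\dim V=D\ge1$ and $I\ge60(D+1)$, then some $\boldsymbol P\in\mathrm{LST}_I$ satisfies*

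$$\inf_{\boldsymbol P'\in\mathcal M(V)}\|\boldsymbol P'-\boldsymbol P\|_1\ge c/D.$$

*Conversely, let $V$ consist of the continuous functions that vanish at $1/2$ and are linear on each of $D$ equal subintervals. Then every LST matrix is within $1/(2D)$ of $\mathcal M(V)$ in the maximum norm.*

Since $\|\cdot\|_1\le\|\cdot\|_r\le\|\cdot\|_\infty$, linear splines have the optimal order in every norm, while polynomials lose a power of $D$. A change of basis does not remove the conditioning problem, because Theorem 1(ii) applies to every basis.

## 4. Round Robin Tournaments

Suppose that every pair is compared once, independently. Define

$$\mathcal R(I,D,K)=\inf_{\boldsymbol P^*}\ \sup_{\boldsymbol P\in\mathrm{LST}_I}\mathbb E\|\boldsymbol P^*-\boldsymbol P\|_2^2,$$

where the infimum runs over all estimators with values in $\mathcal P(D,K)$. These include PolyRank with $LU\le K$, whatever its initial estimator, weights and loss function.

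**Theorem 5** *If $I\ge2$ and $\Lambda=\min\{D,\log K\}$ is finite and sufficiently large, then*

$$c\Big(\frac1I+\Lambda^{-6/5}\Big)\le\mathcal R(I,D,K)\le C\Big(\frac{\log^2I}{I}+\Big(\frac{\log\Lambda}{\Lambda}\Big)^{6/5}\Big).\tag{5}$$

Thus extending the risk bound $O(\log^2I/I)$ of OAD to all LST matrices requires both $D$ and $\log(LU)$ to be at least of order $(I/\log^2I)^{5/6}$. Taking both equal to $\lceil I^{5/6}\rceil$ suffices for some estimator. We do not claim that this estimator is efficiently computable, or that PolyRank attains the upper bound.

**Remark 2** Consider a guarantee of the form "$(1+4LU)I^{-1/2}$ plus the worst-case approximation error over $\mathrm{LST}_I$". If $LU\ge\sqrt I$, its first term exceeds one. Otherwise Theorem 1 makes its second term at least $c(\log I)^{-3/5}$ for large $I$. Hence no tuning gives a polynomial rate by this route. Replacing $4LU$ by $\kappa$ and allowing any basis still leaves a lower bound of $c(\log I)^{-3/2}$.

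## 5. An Illustrative Example

We now describe the tournament behind Theorem 1. Let

$$n=\Big\lfloor\frac{\epsilon^{-r/(r+1)}}{300}\Big\rfloor,\qquad R=\begin{cases}2,&r<\infty,\\ \lfloor\epsilon I\rfloor,&r=\infty,\end{cases}\qquad M=2R^{n+1}.$$

Under A$_1$, the integer $n$ is large, $R\ge2$ and $nR\le I/300$. The merits come from the *ladder*

$$S=\{mR^j:1\le m\le R,\ 0\le j<n\}$$

and from the five *heavy* values $0,1,M,2M,3M$.

Give each merit in $S\setminus\{1\}$ to $\lfloor I/(4nR)\rfloor$ items, and divide the remaining items as evenly as possible among the heavy values. Each heavy class then has at least $I/10$ items, and each ladder class has at least $I/(8nR)$. For $x\ge0$ put

$$F(x)=\begin{cases}0.5,&0\le x<1,\\0.55,&1\le x<R,\\0.6+j/(20n),&R^j\le x<R^{j+1},\quad1\le j\le n,\\0.7,&R^{n+1}\le x<M,\\0.8,&M\le x\le2M,\\0.9,&x>2M,\end{cases}\tag{6}$$

and extend $F$ by symmetry.

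Informally, the ladder forces the fitted merits to grow geometrically. When $r<\infty$, escaping this growth requires errors of order $1/n$ on a fraction of order $1/n$ of all pairs. That costs $n^{-1-1/r}$, which explains $\lambda_r$.

The heavy classes pass this growth on to the fitted quantile function. It must be exponentially flat just below $0.8$, must double over an interval of length $O(\epsilon)$, and must remain comparable in size until almost $0.9$. This accounts for the further factor $1/\epsilon$ in the degree.

## 6. Summary and Discussion

Polynomial quantile functions approximate all LST matrices in every $\mathcal L_r$ norm with $r<\infty$, uniformly in the number of items, and we have identified the exponent of this approximation. The results concern the worst case, and the constants have not been optimized. They are compatible with the good performance of low degrees that OAD observe for smooth comparison functions.

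**Modelling.** Theorem 4 gives a reason to prefer splines when little is known about $F$. It would be useful to know which shape constraints exclude the exponential conditioning in Theorem 1.

**Computations and Numerics.** For finite $r$, a factor $\log(1/\epsilon)$ separates Theorems 1 and 2. It enters through the determinant estimate in Lemma 6. We have not determined whether it is necessary.

**Statistics.** A nearly minimax estimator over all LST matrices with values in $\mathcal B(\kappa)$ needs $\log\kappa\ge I^{1/3-o(1)}$, by Theorem 1(ii). An analysis of such an estimator therefore cannot afford to pay for the Lipschitz constants of $F$ and $F^{-1}$ in the manner of (2).

## Appendix A. Proof of Theorems

We use two classical inequalities (DeVore and Lorentz, 1993, Chapter 4). If $f$ is a polynomial of degree at most $D$ and $|f|\le1$ on $[-1,1]$, then

$$|f'|\le D^2\ \text{ on }[-1,1],\qquad|f(w)|\le e^{D|w|}\ \text{ for }w\in\mathbb C.\tag{7}$$

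The first is Markov's inequality. The second follows from Bernstein's bound $|f|\le\rho^D$ on the ellipse with foci $\pm1$ and semiminor axis $\sinh(\log\rho)$.

### A.1. Proof of Theorem 1

**Proof** Let $\boldsymbol P$ be the matrix of Section 5. Let $\boldsymbol P'=G(\Delta\boldsymbol\nu)$ be within $\epsilon$ of it, where $G$ is any comparison function. Put $\eta=300\epsilon$, and take $\epsilon_0$ small enough that $\eta\le1/200$.

*Step 1: Representatives.* We choose one item from each class. Write $\nu(x)$ for the fitted merit of the representative with true merit $x$, and $e(x,y)$ for the absolute error in the comparison of two representatives. Call a pair *bad* if $e(x,y)\ge1/(40n)$.

If $r=\infty$, choose arbitrarily. All errors are then at most $\epsilon$, and no pair is bad.

If $r<\infty$, choose independently and uniformly. The class sizes give

$$\mathbb E\sum_{\text{heavy pairs}}e(x,y)^r\le100\epsilon^r,\qquad\mathbb E\sum_{\text{pairs in }S}e(x,y)^r\le(16n)^2\epsilon^r.$$

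Each sum exceeds three times its bound with probability at most $1/3$. Fix a choice for which neither does. The number of bad pairs in $S$ is then at most

$$768n^2(40n\epsilon)^r\le768\cdot40^r\,300^{-(r+1)}\,n\le n/2.$$

In both cases, every heavy pair has error at most $\eta$.

*Step 2: Growth.* Put $\delta=\nu(1)-\nu(0)$ and $H_0=\nu(M)-\nu(0)$. Then

$$0.54\le G(\delta)\le0.56,\qquad0.79\le G(H_0)\le0.81,\tag{8}$$

so $\delta>0$. Say that $(x,y)$ has *rank* $j\in\{0,\dots,n\}$ if $R^j\le x-y<R^{j+1}$. The values of $F$ at different ranks differ by at least $1/(20n)$, and $G$ is nondecreasing. Hence, of two pairs that are not bad, the one of higher rank has the strictly larger fitted difference. By (8), a pair of rank at least one that is not bad has fitted difference strictly between $\delta$ and $H_0$.

Suppose $r<\infty$, so that $S=\{1,2,4,\dots,2^n\}$. Delete the larger member of each bad pair, and also delete $2$. There remain $1,2^{k_1},\dots,2^{k_t}$, with $2\le k_1<\dots<k_t$ and $t\ge n/2-1$, and no bad pair among them.

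For $0\le j<k$, the pair $(2^k,2^j)$ has rank $k-1$. Thus $z_l=\nu(2^{k_l})-\nu(1)$ satisfies $z_1>\delta$ and $z_{l+1}-z_l>z_l$. It follows that $H_0>z_t>2^{n/2-2}\delta$.

Suppose $r=\infty$, and put $z_j=\nu(R^j)-\nu(0)$. For $1\le j<n$,

$$z_{j+1}=\sum_{m=1}^R\big[\nu(mR^j)-\nu((m-1)R^j)\big]>Rz_{j-1},$$

because each summand comes from a pair of rank $j$. Hence $H_0>R^{\lfloor n/2\rfloor}\delta$.

In both cases,

$$\log(H_0/\delta)\ge c\lambda_r.\tag{9}$$

For integer ratings, $\delta\ge1$ and $H_0\le2^B$, which proves (i). In M$_2$, (8) gives $\delta\ge0.04/L$ and $H_0\le L'/2$. Thus $LL'\ge0.08H_0/\delta$, which proves (ii) since $\lambda_r$ is large.

*Step 3: The shape of the quantile function.* Now let $G$ be as in M$_1$. On $[1/2,1)$ its quantile function is $Q(p)=-\sum_j\beta_j(1-p)^j$. A heavy pair $x>y$ with true probability $p$ satisfies

$$Q(p-\eta)\le\nu(x)-\nu(y)\le Q(p+\eta).$$

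Put $a=0.8-\eta$ and $H=Q(0.8+\eta)\ge H_0$. Reading the probabilities from (6), we obtain

$$\begin{aligned}Q(a)-Q(0.7+\eta)&\le[\nu(M)-\nu(0)]-[\nu(M)-\nu(1)]=\delta,\\2Q(a)&\le[\nu(2M)-\nu(M)]+[\nu(M)-\nu(0)]=\nu(2M)-\nu(0)\le H,\\Q(0.9-\eta)&\le[\nu(3M)-\nu(2M)]+[\nu(2M)-\nu(0)]\le2H.\end{aligned}$$

Therefore $g(z)=(Q(a+z)-Q(a))/H$ satisfies

$$|g|\le\delta/H\ \text{ on }[-4\eta,0],\qquad g(2\eta)\ge\tfrac12,\qquad|g|\le2\ \text{ on }[-0.1,0.1].\tag{10}$$

*Step 4: Degree and coefficients.* We may assume that $D$ or $K$ is finite. Then $g$ is analytic on a neighbourhood of the disc $|z|\le1/2$. Let $A=\max_{|z|\le16\eta}|g(z)|$ and $\rho=2+\sqrt3$.

The map $z(w)=-2\eta+\eta(w+w^{-1})$ sends the unit circle onto $[-4\eta,0]$ and sends $\rho$ to $2\eta$. It sends the annulus $1\le|w|\le\rho^2$ into $|z|\le16\eta$. Hadamard's three circles theorem, applied to $g(z(w))$ with radii $1,\rho,\rho^2$, gives $1/4\le(\delta/H)A$. By (9),

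$$\log A\ge c\lambda_r-\log4.\tag{11}$$

If $D<\infty$, then (7) and the last bound in (10) give $A\le2e^{160\eta D}$. With (11), this yields $D\ge c\lambda_r/\epsilon$.

If $K<\infty$, the Lipschitz condition gives $H\ge0.3/L$. It also gives $\beta_1\ge1/L$, so $LU\ge1$. For $|z|\le1/2$ we have $|1-a-z|\le0.71$, hence $|Q(a+z)|\le4U$ and $|g(z)|\le27LU$.

Apply the two-constants theorem (Ransford, 1995) in the upper half of the disc $|z|<0.1$. The harmonic measure of its semicircular boundary at $z$ is

$$\frac2\pi\arg\frac{1+10z}{1-10z}\le\frac4\pi\arctan(10|z|)\le20|z|.$$

The lower half is symmetric, and $|g|\le2$ on the diameter. Hence $A\le2(27LU)^{320\eta}$. With (11), this yields $\log K\ge c\lambda_r/\epsilon$. ■

### A.2. Proof of Theorem 2

We need two lemmas. The first replaces a real vector by an integer vector whose size is exponential only in the number of designated coordinates. It uses the variable-doubling device for constraints in two variables (Hochbaum et al., 1993) and standard facts about polyhedra (Schrijver, 1986, Chapters 8 and 19).

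**Lemma 6** *Let $\boldsymbol z\in\mathbb R^N$ and let $J\ge1$ be an integer. Designate at most $J$ coordinates as anchors. Call a linear form with integer coefficients admissible if its coefficients have absolute sum at most $4$ and it involves at most two non-anchor coordinates, each with coefficient $\pm1$. Then there is a $\boldsymbol z'\in\mathbb Z^N$ with*

$$\max_u|z'_u|\le4N(1+8N/J)^J$$

*at which every admissible form has the same sign, in $\{-,0,+\}$, as at $\boldsymbol z$.*

**Proof** Introduce one variable $y_a$ for each anchor, and two variables $y_{u,+},y_{u,-}$ for each other coordinate. Write an admissible form as $\phi=\sigma z_u+\sigma'z_v+\psi$, where $\sigma,\sigma'$ are signs and $\psi$ involves only anchors. Associate with it the two forms

$$\phi_1=y_{u,\sigma}-y_{v,-\sigma'}+\psi(\boldsymbol y),\qquad\phi_2=y_{v,\sigma'}-y_{u,-\sigma}+\psi(\boldsymbol y),$$

omitting the terms in $u$ or $v$ if that coordinate is absent. Require both to be $\ge1$, $=0$ or $\le-1$, according to the sign of $\phi(\boldsymbol z)$.

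This finite system is solved by a large multiple of $y_a=z_a$, $y_{u,\sigma}=\sigma z_u$. Conversely, given any solution, put $z'_a=2y_a$ and $z'_u=y_{u,+}-y_{u,-}$. Then $\phi(\boldsymbol z')=\phi_1+\phi_2$ has the required sign. It remains to find a small integer solution.

A minimal face of the feasible polyhedron is the solution set of some of the constraints taken as equalities. So there is a feasible point whose coordinates are zero outside a subvector $\boldsymbol A_0^{-1}\boldsymbol b$. Here $\boldsymbol A_0$ is a nonsingular submatrix of the constraint matrix, of order at most $2N$, and $\boldsymbol b$ has entries in $\{0,\pm1\}$.

Multiplying this point by $|\det\boldsymbol A_0|\ge1$ preserves feasibility. By Cramer's rule, each nonzero coordinate is now, up to sign, the determinant of $\boldsymbol A_0$ with one column replaced by $\boldsymbol b$. In particular, it is an integer.

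In the non-anchor columns, each row has at most one $+1$, at most one $-1$, and no other nonzero entry. These columns therefore form a totally unimodular matrix. Expand the determinant along $\boldsymbol b$ and the anchor columns. Every remaining minor is $0$ or $\pm1$, so the determinant is at most $2N\prod_a(1+s_a)$ in absolute value, where $s_a$ is the absolute sum of anchor column $a$ in $\boldsymbol A_0$.

Finally, $\sum_as_a\le8N$. The arithmetic–geometric mean inequality bounds the product by $(1+8N/J)^J$. ■

The second lemma uses the familiar exponentially accurate approximation of a step away from its jump. See Eremenko and Yuditskii (2007) for sharp results of that kind.

**Lemma 7** *Let $k\ge2$, $h=1/(2k)$, and let $0<\tau_1<\dots<\tau_k\le T$ be integers. There is a polynomial $q$ of degree at most $Ck\log T$ with $q(0)=0$, $q'\ge1/4$, and $\tau_l<q(lh)<\tau_l+1$ for $1\le l\le k$.*

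**Proof** Let $\mathcal T_d$ be the Chebyshev polynomial of degree $d=\lceil h^{-1}\log(16(T+1)/h)\rceil$, and put $W(u)=\mathcal T_d(1+h^2/4-u^2)^2$.

For $h/2\le|u|\le1/2$ we have $W(u)\le1$. For $|u|\le h/4$, the argument of $\mathcal T_d$ is at least $1+3h^2/16\ge\cosh(h/2)$, so $W(u)\ge e^{dh}/4$. Define

$$S_l(t)=\frac{\int_0^tW(u-(l-\frac12)h)\,du}{\int_0^{1/2}W(u-(l-\frac12)h)\,du}.$$

This is an increasing polynomial, and it is a distribution function on $[0,1/2]$. The denominator is at least $he^{dh}/8$. Hence the mass outside $[(l-1)h,lh]$ is at most $4/(he^{dh})\le1/(4(T+1))$.

With $y_0=0$ and $y_l=\tau_l+1/2$, set

$$q(t)=t/4+\sum_{l=1}^k(y_l-y_{l-1})S_l(t).$$

Then $|q(lh)-y_l|\le1/8+1/4<1/2$. The degree is at most $4d+1\le Ck\log T$, since $T\ge k$. ■

**Proof of Theorem 2** Let $\boldsymbol P=F(\Delta\boldsymbol\mu)$, $k=\lceil3/\epsilon\rceil$ and $h=1/(2k)$.

*Step 1: Few distinct merits.* This step is used only if $r<\infty$ and $I>N_0=\lceil4h^{-r}\rceil$. Sort the items by merit and split them into at most $N_0$ consecutive blocks, each of size at most $b=\lceil I/N_0\rceil$. Replace every merit by the smallest one in its block.

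Each column of the sorted matrix is monotone, with total variation at most one. So replacing the row merits changes each column by at most $b$ in absolute sum. The same holds with rows and columns exchanged. The $\mathcal L_1$ change is thus at most $2b/I\le4/N_0\le h^r$. Since no entry changes by more than one, the $\mathcal L_r$ change is at most $h$. We keep the notation $\boldsymbol\mu$ for the new merits.

*Step 2: Thresholds.* On the finite set of positive merit differences, $\lfloor(F(x)-1/2)/h\rfloor$ is nondecreasing and takes values in $\{0,\dots,k\}$. We can therefore choose $0<t_1<\dots<t_k$ such that it agrees on this set with

$$\ell(x)=\operatorname{sgn}(x)\,\#\{l:t_l<|x|\}.$$

Call $\ell_{ij}=\ell(\mu_i-\mu_j)$ the *level* of $(i,j)$. Then $|F(\mu_i-\mu_j)-1/2-h\ell_{ij}|\le h$.

*Step 3: Rounding.* We apply Lemma 6 to the vector formed by the distinct merits and the $k$ thresholds, with anchors specified below. This gives integer merits $\nu_i$, in the same weak order as the $\mu_i$, and integer thresholds $0<\tau_1<\dots<\tau_k$. Let $T$ be the largest of their absolute values. Define $\ell'$ and $\ell'_{ij}$ from them as in Step 2.

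If $r=\infty$, take all thresholds as anchors. Every form $\mu_i-\mu_j\pm t_l$ is admissible, so $\ell'_{ij}=\ell_{ij}$ for all pairs. Here $J=k$ and $N\le I+k$. Since $\epsilon I\ge2$, we get $\log T\le C\bar\lambda_\infty$.

If $r<\infty$, put $m=\lceil h^{-r/(r+1)}\rceil$ and $s=\lceil k/m\rceil$. Draw items $a_1,\dots,a_m,b_1,\dots,b_m$ independently and uniformly. Take as anchors their merits and the thresholds $t_s,t_{2s},\dots$, and fix one rounding for each outcome of the draw. Here $J=3m$ and $N\le N_0+k$, so $\log T\le C\bar\lambda_r$.

We bound the matrix $\boldsymbol E=[h(\ell'_{ij}-\ell_{ij})]$ in two norms. First, the sign of every difference is preserved, and so is its position relative to every anchored threshold. Hence

$$\|\boldsymbol E\|_\infty\le h(s-1)\le1/m.\tag{12}$$

For the $\mathcal L_1$ norm we use a leave-one-out symmetry argument, of the kind found in Haussler et al. (1994). Draw two further independent uniform items $a_0,b_0$, which play no part in the rounding. Consider the $(m+1)^2$ differences

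$$d_{uv}=\mu_{a_u}-\mu_{b_v},\qquad0\le u,v\le m.$$

For $(u,v)\ne(0,0)$, the rounding preserves two things.

- It preserves the level of $(a_u,b_v)$, because at least one of the two merits is an anchor.
- It preserves the sign of $d_{00}-d_{uv}$, because only $\mu_{a_0}$ and $\mu_{b_0}$ can be non-anchor coordinates of this form, and their coefficients lie in $\{0,\pm1\}$.

Sort the $d_{uv}$, breaking ties uniformly at random. Let $\ell^-_{uv}$ and $\ell^+_{uv}$ be the levels of the predecessor and successor of $d_{uv}$, using $-k$ and $k$ at the ends of the list. The functions $\ell$ and $\ell'$ are nondecreasing. By the two preservation properties, both $\ell_{a_0b_0}$ and $\ell'_{a_0b_0}$ therefore lie in $[\ell^-_{00},\ell^+_{00}]$.

Telescoping along the sorted list gives $\sum_{u,v}(\ell^+_{uv}-\ell^-_{uv})\le4k$. Permuting the $a$'s and permuting the $b$'s preserves their joint law, so all terms of this sum have the same expectation. Consequently,

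$$\mathbb E\|\boldsymbol E\|_1=h\,\mathbb E|\ell'_{a_0b_0}-\ell_{a_0b_0}|\le\frac{4kh}{(m+1)^2}\le\frac2{m^2}.$$

Fix anchors for which $\|\boldsymbol E\|_1\le2/m^2$. With (12),

$$\|\boldsymbol E\|_r^r\le\|\boldsymbol E\|_1\|\boldsymbol E\|_\infty^{r-1}\le2m^{-(r+1)}\le2h^r,$$

so $\|\boldsymbol E\|_r\le2h$.

*Step 4: The comparison function.* Take $q$ from Lemma 7, and define a regular $G$ by $G^{-1}(1/2\pm t)=\pm q(t)$.

Let $x\ge0$ be an integer with $\ell'(x)=l$. Then $x\ge q(lh)$, because either $l=0$ or $x\ge\tau_l+1$. If $l<k$, then also $x\le\tau_{l+1}<q((l+1)h)$. By symmetry, $|G(x)-1/2-h\ell'(x)|\le h$ for every integer $x$.

Adding the errors of the four steps, $\boldsymbol P'=G(\Delta\boldsymbol\nu)$ satisfies $\|\boldsymbol P'-\boldsymbol P\|_r\le5h\le\epsilon$. Its parameters are bounded as follows.

- The degree is $D\le Ck\log T\le C\bar\lambda_r/\epsilon$.
- After translation, the merits are integers in $[0,2T]$.
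- The function $G$ is $4$-Lipschitz, and $0\le q\le T+1$ on $[0,1/2]$. By (7), we may take $\kappa=16D^2(T+1)$.
- By (7) with $w=4p-1$, we have $|q(1/2-p)|\le(T+1)e^{5D}$ on $|p|=1$. Cauchy's estimate gives the same bound for the coefficients, so we may take $K=4(T+1)e^{5D}$.

Since $T\ge k$ and $\log T\le C\bar\lambda_r$, these are the asserted bounds. ■

### A.3. Proof of Corollary 3

**Proof** We have $\lambda_r/\epsilon=\epsilon^{-1/\alpha}$. For the lower bound, apply Theorem 1(iii) with $\epsilon$ a small multiple of $\Lambda^{-\alpha}$ and with $I$ large. For the upper bound, apply Theorem 2 with $\epsilon$ a large multiple of $(\log\Lambda/\Lambda)^\alpha$. ■

### A.4. Proof of Theorem 4

**Proof** For the upper bound, construct thresholds as in Step 2 of A.2, with $k=D$ and $h=1/(2D)$. Keep the merits, and let $G^{-1}$ interpolate linearly between the points $(1/2+lh,t_l)$, where $t_0=0$. At a positive difference of level $l$, both $F$ and $G$ lie in $[1/2+lh,\,1/2+(l+1)h]$. The error is therefore at most $h$.

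For the lower bound we count sign patterns, in the manner of Warren (1968). Let $N=20(D+1)$ and $\gamma=1/(320N)$. For $1\le j\le N$ and $0\le a,b\le32$, put

$$v_{j,a}=0.6+(32(j-1)+a)\gamma,\qquad u_{j,b}=0.8+(32(j-1)+b)\gamma.$$

For each $j$ these points define $32^2$ open cells $(v_{j,a-1},v_{j,a})\times(u_{j,b-1},u_{j,b})$. Given a strictly increasing $Q\in V$ and $\theta\in\mathbb R$, call such a cell *crossed* if

$$Q(u_{j,b-1})-Q(v_{j,a})<\theta<Q(u_{j,b})-Q(v_{j,a-1}).$$

For fixed $j$ and fixed $a+b$, these intervals are disjoint. Thus at most $63$ of the $1024$ cells are crossed for each $j$.

The set of crossed cells is determined by the signs of the $33^2N$ linear forms $Q(u_{j,b})-Q(v_{j,a})-\theta$ on the $(D+1)$-dimensional space $V\times\mathbb R$. Any $t\ge d$ linear forms on $\mathbb R^d$ have at most $\sum_{i\le d}2^i\binom ti\le(2et/d)^d$ sign vectors. So the number of possible sets is at most $(40e\cdot33^2)^{D+1}<2^{17(D+1)}$.

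Choose one cell for each $j$, independently and uniformly. A given set of crossed cells contains at least $N/2$ of the chosen cells with probability at most $2^N16^{-N/2}=2^{-20(D+1)}$. Hence there is a choice for which fewer than $N/2$ chosen cells are crossed, whatever $(Q,\theta)$ may be. Let $(v_j,u_j)$ be the centres of these cells.

Form two classes of at least $I/4$ items, with merits $0$ and $2$. Form $N$ further classes of $\lfloor I/(3N)\rfloor\ge I/(6N)$ items, with merits $x_j=3+j/(2N)$. Choose a comparison function with $F(x_j)=u_j$ and $F(x_j-2)=v_j$. This is possible because the prescribed values increase with their arguments.

Take any $\boldsymbol P'=G(\Delta\boldsymbol\nu)\in\mathcal M(V)$ and any representatives of the classes. Let $u'_j$ and $v'_j$ be the fitted probabilities that $x_j$ beats $0$ and $2$, respectively. If both are less than $\gamma/2$ from their true values, then $(v'_j,u'_j)$ lies in the chosen cell, and

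$$G^{-1}(u'_j)-G^{-1}(v'_j)=\nu(2)-\nu(0).$$

That cell is then crossed for $Q=G^{-1}$ and $\theta=\nu(2)-\nu(0)$. It follows that

$$\sum_j\big(|u'_j-u_j|+|v'_j-v_j|\big)\ge N\gamma/4.$$

The average of the left side over all choices of representatives is at most $24N\|\boldsymbol P'-\boldsymbol P\|_1$. Therefore $\|\boldsymbol P'-\boldsymbol P\|_1\ge\gamma/96\ge c/D$. ■

### A.5. Proof of Theorem 5

**Proof** Theorem 1 of Shah et al. (2017) provides an estimator $\tilde{\boldsymbol P}$, based on one comparison per pair, with $\mathbb E\|\tilde{\boldsymbol P}-\boldsymbol P\|_2^2\le C\log^2I/I$ uniformly over strongly stochastically transitive matrices. That class contains $\mathrm{LST}_I$.

Choose $\boldsymbol P^*\in\mathcal P(D,K)$ whose distance to $\tilde{\boldsymbol P}$ is within $1/I$ of the infimum. Then

$$\|\boldsymbol P^*-\boldsymbol P\|_2\le2\|\tilde{\boldsymbol P}-\boldsymbol P\|_2+\inf_{\boldsymbol P'\in\mathcal P(D,K)}\|\boldsymbol P'-\boldsymbol P\|_2+1/I,$$

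and Corollary 3 gives the upper bound.

The lower bound $c/I$ is standard. Fix $\lceil I/2\rceil$ merits at zero, let each of the others be $0$ or $1$, and take $F(1)=1/2+\gamma$ with $\gamma=1/(10\sqrt I)$. Changing one merit changes the law of the data by a Kullback–Leibler divergence of at most $5I\gamma^2=1/20$. It also changes that item's probabilities against all the fixed items by $\gamma$. Assouad's lemma (Tsybakov, 2009, Chapter 2), applied to these disjoint groups of entries, gives risk at least $c\gamma^2$.

Finally, let $\epsilon$ be a sufficiently small multiple of $\Lambda^{-3/5}$. If $I\ge2\epsilon^{-2/3}$, Theorem 1(iii) gives a matrix at distance more than $\epsilon$ from every possible value of the estimator, so $\mathcal R\ge\epsilon^2$. Otherwise $\epsilon^2<8/I^3$, and the bound $c/I$ already implies $\mathcal R\ge c\epsilon^2$. ■

## References

M.B. Cozzens and F.S. Roberts. Double semiorders and double indifference graphs. *SIAM Journal on Algebraic and Discrete Methods*, 1982.

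R.A. DeVore and G.G. Lorentz. *Constructive Approximation*. Springer, 1993.

J.-P. Doignon. Threshold representations of multiple semiorders. *SIAM Journal on Algebraic and Discrete Methods*, 1987.

A. Eremenko and P. Yuditskii. Uniform approximation of sgn $x$ by polynomials and entire functions. *Journal d'Analyse Mathématique*, 2007.

P.C. Fishburn, H.M. Marcus-Roberts, and F.S. Roberts. Unique finite difference measurement. *SIAM Journal on Discrete Mathematics*, 1988.

J. Håstad. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 1994.

D. Haussler, N. Littlestone, and M.K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.

D.S. Hochbaum, N. Megiddo, J. Naor, and A. Tamir. Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Mathematical Programming*, 1993.

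I.F.D. Oliveira, N. Ailon, and O. Davidov. A new and flexible approach to the analysis of paired comparison data. *Journal of Machine Learning Research*, 2018.

M. Pirlot. Minimal representation of a semiorder. *Theory and Decision*, 1990.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

D. Sánchez Catalina and G.T. Cantwell. Model inference for ranking from pairwise comparisons. *arXiv:2512.15269*, 2025.

A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

R.A. Servedio. Every linear threshold function has a low-weight approximator. *Computational Complexity*, 2007.

N.B. Shah, S. Balakrishnan, A. Guntuboyina, and M.J. Wainwright. Stochastically transitive models for pairwise comparisons: statistical and computational issues. *IEEE Transactions on Information Theory*, 2017. arXiv:1510.05610.

A.B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

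H.E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 1968.

R. Yamasaki. Isotonic Bradley-Terry model for paired comparison data. *arXiv:2608.02081*, 2026.
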